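\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Composability on the equilibrium states\\ of one finite system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a finite system with at least two energy levels, and any interval of temperatures. We prove that a normalized entropy $-\sum_i f(p_i)$, with $f$ analytic and $f''>0$, must be a Tsallis entropy if it is composable merely on products of equilibrium states of this system. These may be the Gibbs states, or the maximum entropy states of $f$ itself provided that they vary with the temperature. Such an entropy is composable along some nondegenerate analytic curve of distributions if and only if $f$ is a finite combination of functions $x^z(\log x)^k$.
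\end{abstract}

\section{Introduction}
Throughout, $f$ is a real continuous function on $[0,1]$ with $f(0)=0$, and the $f$-entropy of a finite probability distribution $P=(p_i)$ is
\begin{equation}
H_f(P)=-\sum_i f(p_i).
\end{equation}
We call $f$ \emph{admissible} if, in addition, it is analytic with $f''>0$ on $(0,1)$, and $f(1)=0$, $f'(1)=1$. The Tsallis entropies \cite{havrda,tsallis} belong to the admissible functions
\[
f_q(x)=\frac{x-x^q}{1-q}\quad(q>0,\ q\ne1),\qquad f_1(x)=x\log x.
\]
If $\mathcal S$ is a class of distributions closed under products, then $H_f$ is \emph{composable on $\mathcal S$} when there is a function $g$ with
\begin{equation}
\label{eq:comp}
H_f(A\otimes C)=g(H_f(A),H_f(C)),\qquad A,C\in\mathcal S.
\end{equation}
Nothing is assumed about $g$. Petersen \cite{petersen} proved, for analytic and strictly convex $f$, that only the Tsallis entropies are composable on the class of all distributions.

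The interest of this result comes from thermodynamics, but its hypothesis is much more than thermodynamics asks for. A generalized entropy is usually proposed for a particular kind of system, and is evaluated on the equilibrium states of that system. One may therefore hope that other entropies are composable on the states that actually occur. There is some support for this. For admissible $f$, strict convexity gives
\begin{equation}
\label{eq:strict}
H_f(P\otimes Q)>H_f(P)\quad\text{unless $Q$ is deterministic},
\end{equation}
so $H_f$ is injective, and hence composable, on the powers of any one distribution. The same is true on the uniform distributions, and Tempesta \cite{tempesta} built a large class of entropies around such ``weak composability''.

We show that for finite systems this freedom disappears as soon as the temperature can vary. Consider energies $E_i$, not all equal, and an arbitrarily short interval of inverse temperatures $\beta$. Let $\mathcal S$ consist of the states of finitely many independent copies of the system, each in equilibrium at some $\beta$ in the interval. Then an admissible $f$-entropy which is composable on $\mathcal S$ is a Tsallis entropy. This holds for the Gibbs states (Theorem \ref{thm:gibbs}), where continuity of $f$ already determines its form near $0$. It also holds for the states that maximize $H_f$ itself at given mean energy, unless these are frozen throughout the interval (Theorem \ref{thm:maxent}). Both results rest on Theorem \ref{thm:finite}, which concerns any analytic curve of distributions that is regular in the sense of Section \ref{sec:family}. With its corollary, it identifies the admissible entropies that are composable along some such curve.

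Let us compare this with earlier work. After \cite{hotta,petersen}, Enciso and Tempesta \cite{enciso} replaced analyticity and convexity by differentiability of $f$ and $g$, and found the form of $g$ from composability on an open set of distributions. Bom and Bessa \cite{bom} treat continuous $f$ with unbounded entropy. They need only two uniform distributions as second factors, while the first factor is arbitrary. Cruz, Calmon and Yu \cite{cruz} solve the unrestricted problem for $f$-divergences. In all these results at least one factor can be varied freely, and Petersen's argument, for instance, moves two probabilities while holding the rest fixed. That is impossible here, since $N$ copies of a system with $n$ states have $n^N$ probabilities and only $N$ parameters. Closest to our setting are the results of Dar\'oczy and J\'arai \cite{daroczy} and Losonczi \cite{losonczi} on pairs of binary distributions, in which $g$ is prescribed.

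In place of free variation we combine two classical tools. One is Abel's method for functional equations, as used in web geometry to bound the number of abelian relations \cite{blaschke,pirio}. The other is the Laplace transform method for mean periodic functions \cite{kahane}. Lemmas \ref{lma:laplace} and \ref{lma:web} are versions of these known results, and we include their proofs.

\section{Composability along a family}
\label{sec:family}
A \emph{family} is an analytic map $t\mapsto P_t$ from an open interval $I$ to the strictly positive distributions on $n$ states. Let $p_1,\dots,p_L$ be the distinct functions among its coordinates, let $m_1,\dots,m_L$ be their multiplicities, and put $y_i(t)=-\log p_i(t)$. The family is \emph{regular} if
\begin{enumerate}
\item[(R1)] the functions $y_1',\dots,y_L'$ are distinct, and
\item[(R2)] the set $\{y_1',\dots,y_L'\}$ is not invariant under change of sign.
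\end{enumerate}
Condition (R1) says that unequal probabilities do not stay in a fixed ratio. By (R2) some $y_i$ is nonconstant, so $L\ge2$. Until the end of the proof of Theorem \ref{thm:finite} we fix a regular family. We let $\mathcal S$ be the class of all products $P_{t_1}\otimes\dots\otimes P_{t_N}$ with $N\ge1$ and $t_k\in I$, and say that $H_f$ is \emph{composable along the family} if (\ref{eq:comp}) holds for this class.

Let $C_0$ be the space of continuous complex functions on $[0,\infty)$ which tend to $0$ at infinity. For a strictly positive distribution $P$ put
\[
(T_PG)(y)=\sum_i G(y-\log p_i),\qquad Z_P(z)=\sum_i p_i^z,
\]
where the sums run over all states, and write $T_t,Z_t$ when $P=P_t$. Both $T_P$ and $Z_P$ are multiplicative in $P$. The function $F(y)=-f(e^{-y})$ lies in $C_0$, and $H_f(P)=(T_PF)(0)$. The functions which the family cannot see form the space
\[
V=\{G\in C_0\mid (T_CG)(0)=0\text{ for all }C\in\mathcal S\}.
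\]
Clearly $T_tV\subseteq V$. Composability along the family gives, for $A,B\in\mathcal S$,
\begin{equation}
\label{eq:basic}
H_f(A)=H_f(B)\quad\Longrightarrow\quad (T_A-T_B)F\in V.
\end{equation}
Our first task is to show that $V$ is very small.

An \emph{exponential polynomial} is a finite sum $G(y)=\sum_z\pi_z(y)e^{-zy}$ with nonzero polynomials $\pi_z$. The complex numbers $z$ that occur are its \emph{exponents}. If $G\ne0$ and $q$ is the least real part of an exponent, then
\begin{equation}
\label{eq:leading}
G(y)=y^ke^{-qy}\bigl(\theta(y)+o(1)\bigr),\qquad y\to\infty,
\end{equation}
for some $k\ge0$ and a nonzero trigonometric polynomial $\theta$ with real frequencies. Being almost periodic, $|\theta|$ exceeds a positive constant on a relatively dense set. Thus $G\to0$ only if $q>0$. If $G$ is eventually nonnegative, then $\theta\ge0$, so $\theta$ has positive mean and $q$ is itself an exponent.

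For $G\in C_0$ and $\re z<0$ let $\widehat G(z)=\int_0^\infty G(y)e^{zy}\,dy$. By a \emph{difference operator} we mean a finite sum $(TG)(y)=\sum_jc_jG(y+a_j)$ with $a_j\ge0$. Its \emph{symbol} is $\sigma(z)=\sum_jc_je^{-a_jz}$. If $T\ne0$, the zeros of $\sigma$ form a discrete subset of a vertical strip. The symbol of $T_P$ is $Z_P$.

\begin{lemma}
\label{lma:laplace}
Let $G\in C_0$, let $T\ne0$ be a difference operator, and assume that $TG$ agrees for large $y$ with an exponential polynomial, possibly zero. Then $\widehat G$ extends meromorphically to $\mathbb C$, and each pole is a zero of $\sigma$ or an exponent of that polynomial. If there are finitely many poles, then $G$ agrees for large $y$ with an exponential polynomial whose exponents are these poles.
\end{lemma}
\begin{proof}
We have
\[
\sigma(z)\widehat G(z)=\widehat{TG}(z)+\sum_jc_je^{-a_jz}\int_0^{a_j}G(y)e^{zy}\,dy.
\]
The transform of $y^ke^{-wy}$ is $k!/(w-z)^{k+1}$. So the right-hand side is a rational function, with poles at the exponents of $TG$, plus an entire function of exponential type. This proves the first claim.

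If there are finitely many poles, they lie in $\re z\ge0$, and we can choose an exponential polynomial $G_0$ whose transform is the sum of the principal parts of $\widehat G$. Then $\widehat G-\widehat G_0$ is entire and is a quotient of entire functions of exponential type. By Lindel\"of's theorem it has exponential type itself. On the line $\re z=-1$ it is the Fourier transform of the square integrable function $(G-G_0)e^{-y}\mathbf 1_{y\ge0}$, which therefore has compact support by the Paley--Wiener theorem. (See \cite{levin} for these two theorems.)
\end{proof}

\begin{lemma}
\label{lma:web}
Let $u_1,\dots,u_D$ be real analytic functions on a ball in $\mathbb R^N$, whose gradients at every point are nonzero and pairwise linearly independent. Let $G_1,\dots,G_D$ be continuous functions such that $\sum_kG_k\circ u_k$ is constant. Then each $G_k$ is analytic on the range of $u_k$. If at one point $t$ all the numbers $G_k^{(j)}(u_k(t))$, $0\le j<D$, vanish, then each $G_k$ vanishes on that range.
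\end{lemma}
\begin{proof}
As $u_k$ is a submersion, the distributions $Y_{kj}=G_k^{(j)}\circ u_k$ are defined and obey the chain rule. Let $Y$ be the vector of those with $j<D$. Taking all partial derivatives of order $D$ of the equation, we find that the symmetric tensor
\[
\sum_kY_{kD}\,(du_k)^D
\]
is a linear expression in $Y$ with analytic coefficients. The powers $(du_k)^D$ are linearly independent at every point. Indeed, to isolate the $k$-th one, differentiate it and the others, as polynomials, once for each $l\ne k$ along a vector annihilated by $du_l$ but not by $du_k$. We can therefore solve for the $Y_{kD}$, and obtain a closed system
\[
\partial_lY=A_lY,\qquad l=1,\dots,N,
\]
with analytic matrices $A_l$. Locally $Y$ lies in some Sobolev space, and the system raises the order by one at a time, so $Y$ is smooth. Along each line it solves a linear ordinary differential equation with analytic coefficients. Both claims follow.
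\end{proof}

The next lemma will be used twice to show that a set of exponents is finite.

\begin{lemma}
\label{lma:variation}
Let $J\subset I$ be a nondegenerate compact interval. The total variation of $t\mapsto|Z_t(z)|^2$ on $J$ tends to infinity as $z\to\infty$ within any vertical strip.
\end{lemma}
\begin{proof}
By (R1) we may shrink $J$ and relabel so that $y_1'<\dots<y_L'$ on $J$. Put $\psi=y_L-y_1$ and $z=a+\ii\tau$. Then
\[
\int_J|Z_t(z)|^2e^{\ii\tau\psi}\psi'\,dt=\sum_{i,j}m_im_j\int_Je^{-a(y_i+y_j)}e^{\ii\tau(\psi-y_i+y_j)}\psi'\,dt.
\]
The term $(i,j)=(L,1)$ is bounded below by a positive constant. In all other terms the phase has positive derivative, so they are $O(1/|\tau|)$ by integration by parts. Integration by parts also bounds the left-hand side by $(2\sup_J|Z_t(z)|^2+\operatorname{Var}_J|Z_t(z)|^2)/|\tau|$. The supremum is bounded in the strip, so the variation grows at least linearly in $|\tau|$.
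\end{proof}

\begin{lemma}
\label{lma:V}
There is a finite set $\Sigma_0\subset\mathbb C$ such that every $G\in V$ agrees for large $y$ with an exponential polynomial with exponents in $\Sigma_0$.
\end{lemma}
\begin{proof}
For a word $w\in\{1,\dots,L\}^N$ put $u_w(t)=\sum_ky_{w_k}(t_k)$ and $m_w=\prod_km_{w_k}$. Every $G\in V$ satisfies
\begin{equation}
\label{eq:words}
\sum_wm_wG(u_w(t))=0,\qquad t\in I^N.
\end{equation}
Words with constant $u_w$ contribute a constant. Call two of the other words equivalent if $du_w\wedge du_{w'}$ vanishes identically. Call a point \emph{good} if all these $du_w$ are nonzero there and inequivalent words have independent gradients there. Near a good point the functions $u_w$ in one class are functions of each other. After collecting terms by classes, we can thus apply Lemma \ref{lma:web} to (\ref{eq:words}).

Choose $i$ and an open interval $J$ on which $y_i'\ne0$. For $N\ge L+3$ consider the word
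\[
w=(1,2,\dots,L,i,i,\dots,i).
\]
It is alone in its class. For if $w'$ is equivalent to $w$, then
\[
y'_{w'_k}(t_k)\,y'_{w_l}(t_l)=y'_{w'_l}(t_l)\,y'_{w_k}(t_k)\qquad(k\ne l),
\]
and taking $l=N$ and $l=N-1$ gives $y'_{w'_k}=\lambda y'_{w_k}$ for all $k$, with one constant $\lambda\ne0$. Since $w$ contains every letter, multiplication by $\lambda$ maps the finite set $\{y_1',\dots,y_L'\}$ into itself, so $\lambda=\pm1$. By (R2) we have $\lambda=1$, and then $w'=w$ by (R1).

Every nonempty level set of $u_w$ in $J^N$ contains a good point. Indeed, the other points lie in the zero sets of finitely many nonzero analytic functions, each depending on at most two coordinates. These zero sets are nowhere dense in the level set, because its projection to any two coordinates is open: we can solve for a third one among the last three.

By Lemma \ref{lma:web}, $G$ is analytic on $u_w(J^N)$. This set contains $c+(N-L)y_i(J)$, with $c$ independent of $N$, and these intervals cover a half-line $(y_0,\infty)$. Now fix $N$ and a good point with $u_w>y_0$. The second part of Lemma \ref{lma:web} gives finitely many linear conditions on $G\in V$ which force it to vanish on a subinterval of $(y_0,\infty)$, and hence on the whole half-line. The restrictions of the members of $V$ to $(y_0,\infty)$ therefore form a finite-dimensional space $\overline V$.

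The operators $T_t$ act on $\overline V$, so there are $t_1,\dots,t_r$ and functions $c_k$ such that $T_t-\sum_kc_k(t)T_{t_k}$ annihilates $\overline V$ for each $t$. As a difference operator this is nonzero for some $t$, because $y_i$ takes infinitely many values. The set
\[
\Sigma_0=\Bigl\{z\ \Big|\ Z_t(z)=\sum_kc_k(t)Z_{t_k}(z)\text{ for all }t\Bigr\}
\]
is thus contained in the zero set of a nonzero symbol. The functions $t\mapsto Z_t(z)$, $z\in\Sigma_0$, are uniformly bounded on a compact interval and span a finite-dimensional space, so their derivatives are uniformly bounded there as well. By Lemma \ref{lma:variation}, $\Sigma_0$ is finite. By Lemma \ref{lma:laplace} it contains the poles of $\widehat G$ for every $G\in V$, and the claim follows.
\end{proof}

So far the entropy has played no role. We now use the fact that it is a single real number. Call $z$ \emph{conserved to order $k$} if $Z_A-Z_B$ vanishes at $z$ to order at least $k$ whenever $A=P_a\otimes P_b$ and $B=P_{a'}\otimes P_{b'}$ have the same $f$-entropy.

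\begin{lemma}
\label{lma:rank}
Consider the functions $t\mapsto\partial_t\partial_z^j\log Z_t(z)$, where $z$ is conserved to order $j+1$ and $Z_t(z)$ does not vanish for all $t$. All their real and imaginary parts are constant multiples of one function.
\end{lemma}
\begin{proof}
Write two of these real functions as $u'$ and $v'$, where $u$ and $v$ are the corresponding parts of $\partial_z^j\log Z_t(z)$. Work on an interval so short that the two functions $Z_t(z)$ involved have no zeros and their arguments vary by less than $\pi$. There the pair $(u(a)+u(b),v(a)+v(b))$ is a function of $h(a,b)=H_f(P_a\otimes P_b)$. If its Jacobian $u'(a)v'(b)-u'(b)v'(a)$ were nonzero somewhere, the continuous real function $h$ would be injective on a disc, which is impossible. Hence $u'$ and $v'$ are linearly dependent on the short interval. They are quotients of analytic functions, so the dependence holds on $I$.
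\end{proof}

\begin{theorem}
\label{thm:finite}
Let $f$ be continuous with $f(0)=0$. If $H_f$ is composable along a regular family, then for all sufficiently small $x>0$,
\begin{equation}
\label{eq:finite}
f(x)=\sum_zx^z\pi_z(\log x),
\end{equation}
where the sum is finite, $\re z>0$, and the $\pi_z$ are polynomials.
\end{theorem}
\begin{proof}
Let $\Sigma_1$ be the set of points conserved to order one. By Lemma \ref{lma:rank} there is an interval on which all the functions $t\mapsto|Z_t(z)|^2$, $z\in\Sigma_1$, are monotone. By Lemma \ref{lma:variation}, $\Sigma_1$ meets each vertical strip in a bounded set. In particular $\Sigma_1\ne\mathbb C$, so there are twofold products $A,B$ of equal entropy with $Z_A\ne Z_B$. Then $\Sigma_1$ lies in the zero set of the nonzero symbol $Z_A-Z_B$, and so it is finite.

For every such pair, (\ref{eq:basic}) and Lemma \ref{lma:V} allow us to apply Lemma \ref{lma:laplace} to $F$ and $T_A-T_B$. It follows that $\widehat F$ is meromorphic with all its poles in the finite set $\Sigma_0\cup\Sigma_1$. Hence $F$ is an exponential polynomial for large $y$. Its exponents have positive real parts because $F\to0$.
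\end{proof}

For general families no more can be said.

\begin{corollary}
An admissible $f$-entropy is composable along some regular family if and only if $f$ has the form (\ref{eq:finite}) on $(0,1]$. If $f$ is a finite convex combination of functions $f_q$, the family can be chosen so that $H_f(P_t)$ is not constant.
\end{corollary}
\begin{proof}
Necessity follows from the theorem by analyticity. For the converse, let $\varphi_1,\dots,\varphi_K$ be a basis of the real space spanned by $x$ and the real and imaginary parts of the functions $x^z(\log x)^j$, $j\le\deg\pi_z$. This space is invariant under dilations and contains $f$. Put $n=K+2$ and $\Phi(P)=(\sum_i\varphi_k(p_i))_k$ on $(0,\infty)^n$. In the coordinates $\log p_i$ the derivative of $\Phi$ is the matrix $(p_i\varphi_k'(p_i))$.

The functions $1,x\varphi_1',\dots,x\varphi_K'$ are linearly independent, since the $\varphi_k$ vanish at $0$. So at a generic point $P_0$ all maximal minors of this matrix are nonzero, and a row of ones is independent of its rows. By dilation invariance we may take $P_0$ to have total mass one. The kernel then lies in none of the hyperplanes $\xi_i=\xi_j$ and $\sum_i\xi_i=0$. Choose a kernel vector $\xi$ outside all of them. An analytic curve in the fibre of $\Phi$ with tangent $\xi$ is a regular family. On its $N$-fold products $H_f$ depends only on $N$, and it increases strictly with $N$ by (\ref{eq:strict}). Thus $H_f$ is composable along the curve.

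If $f$ is a convex combination of $f_{q_1},\dots,f_{q_l}$, we use instead that $\Phi$ is a submersion. This gives a curve of distributions on which the R\'enyi entropies of the orders $q_1,\dots,q_l$ are $1+t$ times their values at $P_0$. We make it regular by adding a multiple of $\xi$ to its tangent. Then $H_f(P_{t_1}\otimes\dots\otimes P_{t_N})$ is a strictly increasing function of $\sum_k(1+t_k)$, and composability follows.
\end{proof}

\section{Composability in equilibrium}
We now fix a finite system with energy levels $E_1<\dots<E_L$, $L\ge2$, of multiplicities $m_1,\dots,m_L$. The parameter is the inverse temperature $\beta$. Equilibrium families have a property which general families lack: they continue analytically from $I$ to an open interval containing $0$, with $P_0$ uniform and $dP_\beta/d\beta\ne0$ at $\beta=0$. We call a regular family with this property \emph{thermal}. Composability is still assumed only for temperatures in $I$.

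Writing $np_i=1+\delta_i$, where the $\delta_i$ sum to zero over all states, we see that a thermal family satisfies
\begin{equation}
\label{eq:hot}
\log Z_\beta(z)=(1-z)\log n+z(z-1)\,v\beta^2+O(\beta^3),\qquad\beta\to0,
\end{equation}
with $v>0$, locally uniformly in $z$. We call a nonreal $z$ \emph{silent} if $\re z=\frac12$ and $Z_\beta(z)$ is real for all $\beta$. The term $\im x^z$ then contributes nothing to the entropy of any member of $\mathcal S$.

\begin{lemma}
\label{lma:silent}
Let $H_f$ be composable along a thermal family. Then for small $x$,
\begin{equation}
\label{eq:split}
f(x)=\sum_{z\in\Sigma}x^z\pi_z(\log x)+r(x),\qquad r(x)=\sum_jb_j\im x^{z_j}.
\end{equation}
Here both sums are finite, $\pi_z\ne0$, the $b_j$ are real and nonzero, and the $z_j\notin\Sigma$ are distinct silent points in the upper half-plane. Put $k_z=1$ if $z$ is silent and $k_z=1+\deg\pi_z$ otherwise. If $A,B\in\mathcal S$ have the same entropy, then $Z_A-Z_B$ vanishes to order at least $k_z$ at each $z\in\Sigma$.
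\end{lemma}
\begin{proof}
Suppose that $z\ne w$ and $Z_\beta(z)=Z_\beta(w)$ for all $\beta$. By (\ref{eq:hot}), $\re z=\re w$ and $z(z-1)=w(w-1)$. So $w=1-z=\bar z$, and $z$ is silent.

Let $G\in V$, and write $G(y)=\sum_z\varpi_z(y)e^{-zy}$ for large $y$, by Lemma \ref{lma:V}. Put $\lambda_z(\beta)=-\partial_z\log Z_\beta(z)$. By (\ref{eq:hot}) and analyticity, for all but isolated $\beta\in I$ the numbers $Z_\beta(z)$ and $\lambda_z(\beta)$ are nonzero, and the $Z_\beta(z)$ are distinct except for conjugate silent pairs. Testing $G$ on $P_\beta^{\otimes N}$ gives, for large $N$,
\[
0=\sum_z\varpi_z(-\partial_z)Z_\beta(z)^N=\sum_zQ_z(N)Z_\beta(z)^N.
\]
If $\varpi_z$ has leading term $c_zy^k$, then $Q_z$ is a polynomial with leading term $c_z\lambda_z^kN^k$. Hence only conjugate silent pairs occur, with equal degrees $k$ and $c_z\lambda_z^k+c_{\bar z}\lambda_{\bar z}^k=0$. This identity continues to $\beta=0$, where $\lambda_z=\log n-(2z-1)v\beta^2+O(\beta^3)$. It forces $c_{\bar z}=-c_z$ and $k=0$. Thus $G$ is eventually a combination of the functions $e^{-zy}-e^{-\bar zy}$ with $z$ silent.

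Now take the expansion (\ref{eq:finite}), and collect in $r$ the terms for which $z$ is silent and $\pi_z$ is a purely imaginary constant. If $A,B$ have equal entropy, our description of $V$ applies to $(T_A-T_B)F$, and $T_A-T_B$ acts on each exponent separately. If $z$ is not silent, the corresponding term is annihilated, which means that $Z_A-Z_B$ vanishes to order $1+\deg\pi_z$. If $z\in\Sigma$ is silent, put $\Delta=Z_A(z)-Z_B(z)\in\mathbb R$. For $\deg\pi_z\ge1$ the leading coefficient gives $\Delta=0$. For constant $\pi_z$ we get $\Delta\re\pi_z=0$, and again $\Delta=0$.
\end{proof}

We shall say that a function \emph{vanishes on $\Sigma$} if it vanishes to order at least $k_z$ at each $z\in\Sigma$.

\begin{theorem}
\label{thm:gibbs}
Let $f$ be continuous with $f(0)=0$, and let
\[
p_i(\beta)=e^{-\beta E_i}/\Xi(\beta),\qquad\Xi(\beta)=\sum_im_ie^{-\beta E_i},
\]
for $\beta$ in a nonempty open interval. If $H_f$ is composable along this family, then for all sufficiently small $x$,
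\[
f(x)=ax+cx^q\quad\text{with }q>0,\qquad\text{or}\qquad f(x)=ax+cx\log x,
\]
with real constants $a,c$. If $f$ is admissible, then $H_f$ is a Tsallis entropy.
\end{theorem}
\begin{proof}
We may assume that $E_1=0$. Let $U=-\Xi'/\Xi$ be the mean energy, which is strictly decreasing on $\mathbb R$. The functions $y_i'=E_i-U$ are distinct, and their sum is not identically zero, which gives (R2). So the family is thermal.

We have $Z_\beta(z)=\Xi(\beta z)/\Xi(\beta)^z$. For $\re z=\frac12$ and $\beta\to\infty$,
\[
Z_\beta(z)-m_1^{1-z}\sim m_2m_1^{-z}e^{-\beta E_2z}.
\]
If $z$ were silent the left-hand side would be real, whereas the argument of the right-hand side keeps rotating. So there are no silent points.

Next, $\partial_\beta\log Z_\beta(z)=z(U(\beta)-U(\beta z))$. By Lemmas \ref{lma:silent} and \ref{lma:rank}, the meromorphic functions
\begin{equation}
\label{eq:U}
\beta\mapsto\partial_z^j\bigl(U(\beta)-U(\beta z)\bigr),\qquad z\in\Sigma,\quad0\le j\le\deg\pi_z,
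\end{equation}
span a complex space of dimension at most one. Far to the right, $U(\zeta)$ is an absolutely convergent Dirichlet series with first term $(m_2/m_1)E_2e^{-\zeta E_2}$. Hence, for $\re z>0$, the function $\partial_z^jU(\beta z)$ is asymptotic to a nonzero multiple of $\beta^je^{-\beta E_2z}$ as $\beta\to\infty$. A nontrivial combination of these functions has the form (\ref{eq:leading}), so they are linearly independent for distinct pairs $(z,j)$. The functions (\ref{eq:U}) with $(z,j)\ne(1,0)$ are then independent too, so at most one such pair occurs. Since $f$ is real, this pair is $(q,0)$ with $q$ real, or it is $(1,1)$.

For admissible $f$ the formula extends to $(0,1]$ by analyticity, and the normalization gives $f=f_q$.
\end{proof}

Someone who proposes a new entropy will normally also use it to define equilibrium. The family then depends on the unknown function $f$, but the conclusion is the same.

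\begin{theorem}
\label{thm:maxent}
Let $f$ be admissible, and let $P_\beta$ be the distribution which maximizes $H_f(P)-\beta\langle E\rangle_P$, where $\langle E\rangle_P$ is the ordinary mean energy. Let $I\subset(0,\infty)$ be an open interval on which $P_\beta$ is not constant. If $H_f$ is composable on the finite products of the $P_\beta$, $\beta\in I$, then it is a Tsallis entropy.
\end{theorem}
\begin{proof}
\emph{Step 1. The family is thermal.} By strict concavity $P_\beta$ is unique, continuous in $\beta$, and constant on each energy level. Near a point of $I$ where its support is largest, the support is constant, and it contains at least two levels. We shrink $I$ accordingly and discard the empty levels. As long as all remaining levels are occupied, $P_\beta$ is the analytic solution of
\begin{equation}
\label{eq:lagrange}
f'(p_i)=-\alpha(\beta)-\beta E_i,\qquad\sum_im_ip_i=1.
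\end{equation}
Thus $p_i'=-(\alpha'+E_i)/f''(p_i)$, where $-\alpha'$ is the mean of the $E_i$ with weights $m_i/f''(p_i)$. For $\beta\ge0$ the smallest probability is $p_L$, and it decreases strictly. So the values $\beta\ge0$ with all levels occupied form an interval $[0,\beta_+)\supset I$. The solution is analytic near $0$ as well, $P_0$ is uniform, and the numbers $p_i'(0)$ are distinct. This gives (R1).

To check (R2), shift the energies for the moment so that $\sum_im_iE_i=0$. Then $\alpha'(0)=0$, and
\[
\log(np_i)=-\kappa E_i\beta+(\kappa_1+\kappa_2E_i^2)\beta^2+O(\beta^3),
\]
with constants independent of $i$ and $\kappa\ne0$. If (R2) failed, each $i$ would have a partner $j$ with $\log(np_j)=-\log(np_i)$. Then $E_j=-E_i$ and $\kappa_1+\kappa_2E_i^2=0$. This would give $\sum_im_inp_i=n+\frac12\kappa^2\beta^2\sum_im_iE_i^2+O(\beta^3)$, contradicting (\ref{eq:lagrange}).

\emph{Step 2. The exponents.} By Lemma \ref{lma:silent} and analyticity, (\ref{eq:split}) holds on $(0,1]$. Let $q$ be the least real part of an exponent of $f$, disregarding a pure multiple of $x$. Since $x^2f''>0$, the remark after (\ref{eq:leading}) shows that $q\in\Sigma$, with $k_1\ge2$ if $q=1$. Define the real analytic function
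\[
s(\beta)=\lim_{z\to q}\frac{\log Z_\beta(z)-(1-z)\log n}{z(z-1)}=v\beta^2+O(\beta^3).
\]
By Lemmas \ref{lma:silent} and \ref{lma:rank}, each $\partial_\beta\partial_z^j\log Z_\beta(z)$ with $z\in\Sigma$ and $j<k_z$ is a constant multiple of $s'(\beta)$. This continues to $\beta=0$, where (\ref{eq:hot}) identifies the constants. We obtain, for $0\le\beta<\beta_+$,
\begin{equation}
\label{eq:gauss}
Z_\beta(z)-n^{1-z}e^{z(z-1)s(\beta)}\quad\text{vanishes on }\Sigma.
\end{equation}
We claim that there are real numbers $\delta$ and $\lambda>0$ such that
\begin{equation}
\label{eq:hyperbola}
e^{(z-1)(\delta z-\lambda)}-1\quad\text{vanishes on }\Sigma.
\end{equation}

If $f'(0)=-\infty$, then $\beta_+=\infty$, and $P_\beta$ tends to the uniform distribution on the ground level. So $Z_\beta(z)\to m_1^{1-z}$ locally uniformly in $\re z>0$, and $s(\beta)$ has a finite limit $\delta$. Letting $\beta\to\infty$ in (\ref{eq:gauss}) proves the claim with $\lambda=\log(n/m_1)$.

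If $f'(0)$ is finite, then $q>1$, by (\ref{eq:leading}) applied to $f'-f'(0)$. The function $\tilde f(x)=f(x)-f'(0)x$ is positive and increasing on $(0,1]$. Its monotonicity and (\ref{eq:leading}) give $\log\tilde f(x)/\log x\to q$ as $x\to0$. Consequently $R(P)=\sum_i\tilde f(p_i)=-f'(0)-H_f(P)$ satisfies $R(P^{\otimes N})^{1/N}\to Z_P(q)$. By (\ref{eq:hot}) there are $\beta_1,\beta_2\in I$ with $Z_{\beta_1}(q)<Z_{\beta_2}(q)$. Using also (\ref{eq:strict}), we have for large $N$
\[
R(P_{\beta_1}^{\otimes N})<R(P_{\beta_2}^{\otimes(N+1)})<R(P_{\beta_2}^{\otimes N}).
\]
So for some $\beta_3\in I$ the distributions $P_{\beta_3}^{\otimes N}$ and $P_{\beta_2}^{\otimes(N+1)}$ have the same entropy. Lemma \ref{lma:silent} and (\ref{eq:gauss}) now prove the claim with $\lambda=\log n$ and $\delta=(N+1)s(\beta_2)-Ns(\beta_3)$.

The real zeros of the function in (\ref{eq:hyperbola}) are those of $(z-1)(\delta z-\lambda)$, with the same multiplicities. Hence $\lambda=\delta q$, and the terms of $f$ with real exponents add up to $ax+cx^q$, or to $ax+cx\log x$ if $q=1$. Taking absolute values in (\ref{eq:hyperbola}), we see that every nonreal $z\in\Sigma$ satisfies
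\begin{equation}
\label{eq:branch}
(\re z-1)(\re z-q)=(\im z)^2,\qquad\text{and so}\qquad\re z>\max(1,q).
\end{equation}
It remains to remove these nonreal exponents, and the silent part $r$.

\emph{Step 3. The set $\Sigma$ is real.} Suppose not, and let $z\in\Sigma$ be nonreal with least real part. By (\ref{eq:branch}), only $z$ and $\bar z$ have this real part.

If $f'(0)=-\infty$, let $\eta=1-m_1p_1>0$ be the mass of the excited levels. Since $\re z>1$, we have $Z_\beta(z)=m_1^{1-z}(1-z\eta+o(\eta))$ as $\beta\to\infty$. Comparison with (\ref{eq:gauss}) shows that the real numbers $(s(\beta)-\delta)/\eta$ converge to $1/(1-z)$, a contradiction.

If $f'(0)$ is finite, then $q>1$, so $r=0$, and $\beta_+<\infty$ by (\ref{eq:lagrange}). As $\beta\uparrow\beta_+$, the number $\varepsilon=p_L$ decreases to $0$, while the other probabilities have positive limits. Put $\chi=f'(\varepsilon)-f'(0)$. The equations
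\[
f'(p_i)=f'(0)+\chi+\beta(E_L-E_i)\quad(i<L),\qquad\sum_{i<L}m_ip_i=1-m_L\varepsilon
\]
express $p_1,\dots,p_{L-1}$ as analytic functions of $(\varepsilon,\chi)$ near $(0,0)$. This is immediate for $L=2$, and follows from the implicit function theorem for $L\ge3$. Also $s(\beta)$ is an analytic function of $Z_\beta(q)=\sum_{i<L}m_ip_i^q+m_L\varepsilon^q$. Solving (\ref{eq:gauss}) for the last term of $Z_\beta(z)$, we get
\begin{equation}
\label{eq:series}
\varepsilon^z=\Psi(\varepsilon,\chi,\varepsilon^q)
\end{equation}
for small $\varepsilon>0$, where $\Psi$ is a convergent power series. On the other hand,
\[
\chi=cq\varepsilon^{q-1}+\varepsilon^{\re z-1}|\log\varepsilon|^k\bigl(\re(b\varepsilon^{\ii\im z})+o(1)\bigr)
\]
for some $k$ and some $b\ne0$. So there is a sequence $\varepsilon_j\to0$ on which $\chi=cq\varepsilon_j^{q-1}$ and $b\varepsilon_j^{\ii\im z}=(-1)^j\ii|b|+o(1)$. Now $\Psi(\varepsilon,cq\varepsilon^{q-1},\varepsilon^q)$ is an absolutely convergent series in real powers of $\varepsilon$ with exponents tending to infinity. It is therefore either zero or asymptotic to a single power, in which case its argument converges. The left-hand side of (\ref{eq:series}) is nonzero, and its argument does not converge along the $\varepsilon_j$. This is again a contradiction.

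\emph{Step 4. The silent part is zero.} Suppose that $r\ne0$. Then $q\le\frac12$, $f'(0)=-\infty$, and $f=ax+cx^q+r$. Since $Z_0(z_j)=n^{1-z_j}$ is real, $x^{-1/2}r(x)$ is periodic in $\log x$. It follows that $f''\asymp x^{q-2}$ near $0$; for $q=\frac12$ this uses periodicity and $f''>0$. The decreasing function $W=a-f'$ thus satisfies $W\asymp x^{q-1}$ near $0$.

Put $\gamma=1/(2-2q)\in(\frac12,1]$, and $\rho(u)=r(W^{-1}(u))$ for large $u$. Then $\rho(u)=O(u^{-\gamma})$ and $\rho'(u)=O(u^{-1-\gamma})$. Take $E_1=0$. By (\ref{eq:lagrange}) we have $W(p_i)=\beta E_i+O(1)$, and so $p_i=O(\beta^{-2\gamma})$, for $i\ge2$. Silence gives $\sum_im_ir(p_i)=0$ for all $\beta$. In the limit, $r(1/m_1)=0$, so $r(p_1)=O(\beta^{-2\gamma})$. Therefore
\begin{equation}
\label{eq:rho}
\sum_{i\ge2}m_i\rho(\beta E_i)=O(\beta^{-2\gamma}),\qquad\beta\to\infty.
\end{equation}
Fix a small $x_0$, and for $\re\zeta>1-\gamma$ let
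\[
M(\zeta)=\int_{W(x_0)}^\infty\rho(u)u^{-\zeta}\,du=\int_0^{x_0}r(x)f''(x)W(x)^{-\zeta}\,dx.
\]
Multiplying (\ref{eq:rho}) by $\beta^{-\zeta}$ and integrating, we see that $M(\zeta)\sum_{i\ge2}m_iE_i^{\zeta-1}$ extends holomorphically to $\re\zeta>1-2\gamma$. So $M$ is meromorphic there, and regular at $\zeta=0$.

The second integral shows the opposite. The product $rf''$ is a finite sum of complex powers of $x$. As $z_j(z_j-1)=-|z_j|^2$, the coefficient of $x^{-1}$ in it is $-\frac12\sum_jb_j^2|z_j|^2\ne0$. Hence
\[
M_0(\zeta)=\int_0^{x_0}r(x)f''(x)x^{(1-q)\zeta}\,dx
\]
continues to a meromorphic function with a pole at $0$. If $q=\frac12$, then $rf''=O(1/x)$ and $W^{-\zeta}=x^{\zeta/2}(1+O(\zeta))$ uniformly as $\zeta\downarrow0$. So $M-M_0$ stays bounded, and $M$ is singular at $0$. If $q<\frac12$, write $W=Cx^{q-1}(1+\omega(x))$, where $C>0$ and $\omega$ is a finite sum of powers with real part $\frac12-q>0$. Expand $(1+\omega)^{-\zeta}$ so far that the remainder contributes a function holomorphic in $\re\zeta>-1$. The first term contributes $C^{-\zeta}M_0(\zeta)$. Each later term contributes a function with at most simple poles, multiplied by a binomial coefficient which vanishes at $\zeta=0$. Again $M$ is singular at $0$.

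This contradiction shows that $r=0$. Thus $f=ax+cx^q$ or $f=ax+cx\log x$, and the normalization gives $f=f_q$.
\end{proof}

\section{Discussion}
Within the admissible class, an entropy cannot be made composable by tailoring it to the equilibrium states of a particular finite system. A collection of independent spins in a narrow range of temperatures already excludes everything that the class of all distributions excludes. The same holds for $\varphi(H_f)$ with $\varphi$ injective, since such a transformation does not affect composability.

The proofs of Theorems \ref{thm:finite} and \ref{thm:gibbs} use (\ref{eq:basic}) only for twofold products $A$ and $B$. All they require is that two states of a pair of bodies which have equal entropy still have equal entropy when idle copies of the system are included in the description. In particular, in these two theorems the law $g$ may depend on the numbers of copies.

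Theorem \ref{thm:finite} also separates the proposed alternatives into two kinds. The Kaniadakis entropy \cite{kaniadakis}, with $f=\frac12(f_{1-\kappa}+f_{1+\kappa})$ and $0<\kappa<1$, is composable along certain regular families on which it is not constant, although along none of the equilibrium families above. The entropies $\sum_ip_i(-\log p_i)^\delta$ with noninteger $\delta>0$, studied in \cite{ubriaco} and used for black holes with $\delta=\frac32$ in \cite{cirto}, do not have the form (\ref{eq:finite}). They are composable along no regular family at all.

Finiteness of the system enters through Lemma \ref{lma:web}, which needs an equation with finitely many terms. Whether Theorem \ref{thm:gibbs} holds for every infinite discrete spectrum with a finite partition function is left open here, as is the analogue of Theorem \ref{thm:maxent} for escort means.

\end{document}
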